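# Tight Sequential Approximation Bounds for Repeated Passes with Applications in Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noise-free linear regression with bounded inputs and target, one pass of normalized gradient descent has bounded cumulative prediction loss on every sequence. Zhang proved the same bound for the minimum norm solution, which is the limit of infinitely many passes. We study the estimators in between. Suppose that each of $n$ examples is predicted by making $m$ passes, from zero and in the given order, over the preceding examples. We show that in dimension at least $n$ the worst-case cumulative loss has order $n^{1-2^{1-m}}$, with constants independent of both $n$ and $m$. The upper bound extends to projections onto arbitrary closed convex sets with a common point. For fixed $m$, the lower bound persists for every learning rate in $(0,1]$ and under averaging of the iterates. The same rate is attained by the number of mistakes in least squares classification with a constant margin.

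## 1 Introduction

A common way to train a predictor is to run an online algorithm several times over the training data. After one pass, the result is covered by regret analysis. After infinitely many passes, it often solves a convex optimization problem, and can be studied through optimality conditions. The predictor that is actually computed usually lies between these two cases.

Zhang's sequential approximation bound [13] gives both cases the same guarantee. Assume that $y_i=w_*^Tx_i$ and $0<\|x_i\|\le M$. Let $w_{i,m}$ be obtained by starting from zero and making $m$ passes of the Kaczmarz rule

$$w\leftarrow w-\frac{w^Tx-y}{\|x\|^2}\,x \tag{1}$$

over the first $i$ examples, in their given order. As $m\to\infty$, this vector converges to the minimum norm solution $w_{i,\infty}$. For every sequence,

$$\sum_{i=0}^{n-1}(w_{i,m}^Tx_{i+1}-y_{i+1})^2\le M^2\|w_*\|^2\qquad\text{if } m=1\text{ or } m=\infty. \tag{2}$$

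These are inequalities (14) and (12) of [13], and the case $m=1$ goes back to [2]. Zhang argues that the batch solution is typically the better of the two, and uses the convergence of $w_{i,m}$ to explain the practice of making repeated passes. It is therefore natural to ask whether (2) extends to the remaining values of $m$, perhaps with a larger constant.

We show that it extends to none of them, and we find the bound that replaces it. In dimension $d$, the worst case of the left-hand side of (2) is within absolute constant factors of

$$M^2\|w_*\|^2\min\big(d,\;n^{1-2^{1-m}}\big). \tag{3}$$

In high dimension, one, two, three and four passes thus give the orders $1$, $n^{1/2}$, $n^{3/4}$ and $n^{7/8}$. From about $\log_2\log_2 n$ passes on, the order is $n$, as it is for the predictor that always outputs zero. It remains $n$ for every larger finite $m$. Like (2), these are statements about individual sequences. The bad sequence depends on $n$ and $m$.

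Most earlier work on repeated passes concerns independent samples or the training error. For independent samples, additional passes can give optimal statistical rates in least squares regression [8, 9]. For nonsmooth convex losses, Vansover-Hager, Koren and Livni [12] showed that a second pass can destroy the guarantee of the first. Their construction encodes the sample in the iterate by means of a nonsmooth loss, whereas our updates are affine. Optimal last-iterate rates for (1) with independent sampling were obtained in [3, 10]. The closest work on worst-case orders is that of Evron et al. [4] and Swartworth et al. [11], who bound the error of cyclic projections on the examples being cycled through. That error tends to zero as $m\to\infty$, uniformly over bounded data of a given size. By (3), the error on the next example behaves very differently. We know of no earlier dimension-free bound on the sum in (2) for $1<m<\infty$, apart from the trivial one.

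Our proofs use two classical devices. The upper bound uses the dyadic decomposition of the Rademacher–Menshov theorem (see [5]). The lower bound uses the fact that many small projections can turn a vector while losing little of its length, as in [4, 6]. The main new ingredient is a tree of such turns, in which each level is operated by a different pass.

Section 2 proves the upper bound for a general class of update rules. Section 3 constructs the matching sequences. Sections 4 and 5 give the consequences for regression and classification, and Section 6 discusses what remains open.

## 2 A generic bound for repeated passes

Let $H$ be a real Hilbert space with inner product $u^Tv$. We represent example $i$ by a map $G_i:H\to H$. We assume that for some $w_*\in H$ and all $i,u,v$,

$$G_i(w_*)=0,\qquad (G_i(u)-G_i(v))^T(u-v)\ge\|G_i(u)-G_i(v)\|^2. \tag{4}$$

There are two standard cases (see [1]). One is $G_i(w)=w-P_i(w)$, where $P_i$ is the projection onto a closed convex set containing $w_*$. The other is $G_i=\nabla f_i$, where $f_i$ is convex, is minimized at $w_*$, and has a 1-Lipschitz gradient.

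Fix a learning rate $\eta\in(0,1]$. One pass over the first $i$ examples is the map

$$F_i=(I-\eta G_i)\circ\cdots\circ(I-\eta G_1),\qquad F_0=I.$$

Let $w_{i,m}=F_i^m(0)$, and define

$$L_m=\sum_{i=0}^{n-1}\|G_{i+1}(w_{i,m})\|^2,\qquad V_m=\sum_{i=0}^{n-1}\|w_{i+1,m}-w_{i,m}\|^2.$$

The first sum measures prediction loss. The second is the sequential approximation sum. Theorem 1 of [13] bounds its analogue for minimum norm points of nested convex sets by $\|w_*\|^2$. Throughout the paper, we write

$$\alpha_m=1-2^{1-m},\qquad \tau=\eta n.$$

We also let $g_i(u)=G_{i+1}(F_i(u))$, so that $G_{i+1}(w_{i,m})=g_i(w_{i,m-1})$. The first lemma is a standard inequality. It is also combined with a dyadic argument in [10], for a different purpose.

**Lemma 1.** *Each $F_i$ is nonexpansive and fixes $w_*$. For all $u,v\in H$,*

$$\eta\sum_{i=0}^{n-1}\|g_i(u)-g_i(v)\|^2\le\|u-v\|^2.$$

*Proof.* Expanding the square and using (4), we get

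$$\|F_{i+1}(u)-F_{i+1}(v)\|^2\le\|F_i(u)-F_i(v)\|^2-\eta(2-\eta)\|g_i(u)-g_i(v)\|^2.$$

Sum over $i$ and use $2-\eta\ge1$. The identity $F_i(w_*)=w_*$ follows from (4). ∎

Since $g_i(w_*)=0$, Lemma 1 bounds the loss of a pass with a fixed starting point. In later passes the starting point depends on $i$. The next lemma allows it to move.

**Lemma 2.** *Let $u_0,\dots,u_{n-1}$ satisfy $\|u_i-w_*\|\le1$ and $\sum_{i=1}^{n-1}\|u_i-u_{i-1}\|^2\le V$. Then for every integer $h\ge0$,*

$$\Big(\eta\sum_{i=0}^{n-1}\|g_i(u_i)\|^2\Big)^{1/2}\le\lceil n/2^h\rceil^{1/2}+3\,(2^hV)^{1/2}.$$

*Proof.* Let $\pi_l(i)=2^l\lfloor i/2^l\rfloor$, and write

$$g_i(u_i)=g_i(u_{\pi_h(i)})+\sum_{l=0}^{h-1}\big[g_i(u_{\pi_l(i)})-g_i(u_{\pi_{l+1}(i)})\big].$$

There are $\lceil n/2^h\rceil$ blocks on which $\pi_h$ is constant. Applying Lemma 1 with $v=w_*$ on each block gives

$$\eta\sum_i\|g_i(u_{\pi_h(i)})\|^2\le\lceil n/2^h\rceil.$$

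Next consider a block on which $\pi_l(i)=p$. On this block, $\pi_{l+1}$ is constantly $p$ or constantly $p-2^l$. In the first case, the $l$-th bracket vanishes. In the second case, Lemma 1 bounds $\eta$ times its sum of squared norms over the block by

$$\|u_p-u_{p-2^l}\|^2\le2^l\sum_{p-2^l<i\le p}\|u_i-u_{i-1}\|^2.$$

These ranges of $i$ are disjoint, so all blocks together contribute at most $2^lV$. The claim follows from the Minkowski inequality and $\sum_{l<h}2^{l/2}\le3\cdot2^{h/2}$. ∎

**Theorem 1.** *Assume (4), $0<\eta\le1$ and $\tau\ge1$. Then for every $m\ge1$,*

$$L_m\le2500\,\|w_*\|^2\,\frac{\tau^{\alpha_m}}{\eta},\qquad V_m\le10^4\,\|w_*\|^2\,\frac{\tau^{\alpha_m}}{\eta}.$$

*Proof.* The case $w_*=0$ is trivial, and by scaling we may assume $\|w_*\|=1$. Then $\|w_{i,j}-w_*\|\le1$ for all $i,j$. Each $G_i$ is nonexpansive by (4), so $L_j\le n$ and $V_j\le4n$.

We have the identity

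$$w_{i+1,j}-w_{i,j}=\big[F_{i+1}(w_{i+1,j-1})-F_{i+1}(w_{i,j-1})\big]-\eta\,G_{i+1}(w_{i,j}).$$

It gives $V_j^{1/2}\le V_{j-1}^{1/2}+\eta L_j^{1/2}$. Since $V_0=0$,

$$V_j^{1/2}\le\eta\sum_{l=1}^jL_l^{1/2}. \tag{5}$$

Put $t_j=50\,\tau^{-2^{-j}}$, so that $t_{j-1}=t_j^2/50$. We prove by induction that $L_j\le nt_j^2$. Lemma 1 gives $L_1\le1/\eta=n/\tau$, which settles $j=1$. The claim is also immediate if $t_j\ge1$.

Assume $j\ge2$ and $t_j<1$. Then $t_{l-1}\le t_l/2$ for $2\le l\le j$, and hence

$$\sum_{l=1}^{j-1}t_l\le\sigma,\qquad\text{where }\ \sigma=2t_{j-1}=t_j^2/25\in[1/\tau,1].$$

By (5) and the induction hypothesis, $V_{j-1}\le\eta^2n\sigma^2$. Choose $h\ge0$ with $2^h\le1/(\eta\sigma)<2^{h+1}$. Then

$$\lceil n/2^h\rceil\le2\tau\sigma+1\le3\tau\sigma,\qquad 2^hV_{j-1}\le\tau\sigma.$$

Lemma 2 with $u_i=w_{i,j-1}$ gives $\eta L_j\le(\sqrt3+3)^2\tau\sigma\le25\tau\sigma$. This is $L_j\le nt_j^2$.

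Finally, $V_m\le4nt_m^2$. This follows from (5) if $t_m<1$, and from $V_m\le 4n$ otherwise. Since $nt_m^2=2500\,\tau^{\alpha_m}/\eta$, both bounds follow. ∎

Each additional pass replaces the bound on the average loss by its square root, up to a constant. The next section shows that all of these square roots can occur on the same sequence, even for linear equations.

## 3 A matching linear construction

### 3.1 Nonnegative updates

We work in a Euclidean space with a fixed orthonormal basis. Call a unit vector *admissible* if the product of any two of its distinct coordinates is nonpositive. Fix $\kappa\in[1/2,1]$, and let

$$A(x)=I-\kappa xx^T.$$

If $x$ is admissible, then all entries of $A(x)$ are nonnegative. For entrywise nonnegative matrices $B_1,\dots,B_r$ and basis vectors $e_0,\dots,e_r$, we have

$$e_r^TB_r\cdots B_1e_0\ge\prod_{t=1}^re_t^TB_te_{t-1}. \tag{6}$$

Indeed, the left-hand side is the sum of such products over all routes from $e_0$ to $e_r$. We may therefore follow a few routes and discard the rest. If $x$ is orthogonal to a basis vector $e$, then $e^TA(x)e=1$, so a route can wait at $e$ at no cost.

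Let $a,b$ be distinct basis vectors, let $k\ge8$ be an integer, and put $\phi=\pi/(2k)$. The *$k$-transfer from $a$ to $b$* is the list of admissible vectors

$$x_t=\cos(t\phi)\,b-\sin(t\phi)\,a\qquad(t=1,\dots,k-1).$$

We will twice use the inequality $1-z\ge4^{-z}$, valid for $0\le z\le1/2$.

**Lemma 3.** *A $k$-transfer satisfies $b^TA(x_{k-1})\cdots A(x_1)\,a\ge4^{-4/k}$.*

*Proof.* Select each index $t$ independently with probability $\kappa$. The matrix product is then the expectation of the ordered product of the projections $I-x_tx_t^T$ over the selected indices. In the plane of $a$ and $b$, the $t$-th projection has range spanned by $\cos(t\phi)a+\sin(t\phi)b$.

The selected indices cut $[0,k]$ into pieces of lengths $\lambda_1,\lambda_2,\dots$. The entry we want is therefore

$$E\prod_r\cos(\lambda_r\phi)\ge1-\frac{\phi^2}{2}\,E\sum_r\lambda_r^2.$$

The sum $\sum_r\lambda_r^2$ counts ordered pairs of unit intervals that lie in the same piece. Its expectation is $\sum_{i,j=1}^k(1-\kappa)^{|i-j|}\le3k$. Thus the entry is at least $1-3\pi^2/(8k)\ge1-4/k\ge4^{-4/k}$. ∎

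### 3.2 A tree of transfers

We first describe the idea for two passes. The initial error is a basis vector $s$. Arrange that one pass carries each of $a_1,a_2,\dots$ to its own partner $b_1,b_2,\dots$, and that it carries $s$ to $a_1$. Two passes then leave a large error along $b_1$. Presenting $b_1$ as the next example causes a constant loss, and it does not reduce the error left by the first pass.

Now append a transfer from $a_1$ to $a_2$, present $b_2$, and continue. With $k$-transfers, this can be done about $k$ times before the error of the first pass decays. We obtain a loss of order $k$ from about $k^2$ examples. A third pass can direct the error into a fresh copy of the whole arrangement whenever one copy is used up. Repeating this step leads to a tree.

**Theorem 2.** *Let $m\ge2$ and $N,q\ge1$ be integers with $N\le q^{2^{m-1}-1}$. In dimension $7N$, there are a basis vector $s$ and admissible vectors $x_1,\dots,x_p$, with $p\le400Nq$ and $s^Tx_i\le0$ for all $i$, that have the following property. At $N$ positions $i+1$, called tests, the vector $x_{i+1}$ is a basis vector other than $s$, and for every $\kappa\in[1/2,1]$,*

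$$x_{i+1}^TT_i^m\,s\ge\frac1{64},\qquad\text{where }\ T_i=A(x_i)\cdots A(x_1).$$

*Proof.* **The tree.** For $j\ge1$, let

$$r_j=4q^{2^{j-1}},\qquad k_j=2^{j+2}(r_j+1),\qquad R_j=r_1\cdots r_j=4^jq^{2^j-1},$$

and let $R_0=1$. Let $h$ be the least positive integer with $R_h\ge N$. The assumption on $N$ implies $h\le m-1$.

Start with $N$ leaves at level 0. For $j=1,\dots,h$, divide the nodes of level $j-1$ into as few groups of size at most $r_j$ as possible, and give each group a parent at level $j$. Level $j$ then has $N_j=\lceil N/R_j\rceil$ nodes, and level $h$ consists of the root $\rho$. For $j<h$, we have $R_j\le N$, and hence $N_j\le2N/R_j$. The number of nodes is at most $N+2N/3+1\le3N$.

Use one basis vector $s$, and two further basis vectors $a_v,b_v$ for each node $v$. This needs at most $7N$ dimensions.

**The sequence.** Put $\mu=m-h\ge1$, and choose $\theta\in(0,\pi/2)$ with $\sin^2\theta=1/(\mu+1)$. Every transfer *belonging to* a node of level $j$ will be a $k_j$-transfer. The sequence has four parts.

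1. The vector $\cos\theta\,a_\rho-\sin\theta\,s$.
2. For each leaf $v$, the vector $\cos\theta\,a_v-\sin\theta\,b_v$.
3. For each internal node $v$, a transfer from $a_v$ to $b_v$, belonging to $v$.
4. The vectors produced by visiting the root.

Visits are defined recursively. To visit a leaf $v$, append the test vector $b_v$. To visit an internal node $v$ with children $u_1,\dots,u_r$, append a transfer from $b_v$ to $a_{u_1}$ and visit $u_1$. Then, for $t=2,\dots,r$, append a transfer from $a_{u_{t-1}}$ to $a_{u_t}$ and visit $u_t$. These $r$ transfers belong to $v$.

All these vectors are admissible. Only the first has a nonzero coordinate along $s$, and that coordinate is negative.

**The length.** The number of transfers belonging to level $j$ is $N_j+N_{j-1}\le4N/R_{j-1}$. Each has fewer than $k_j\le5\cdot2^jr_j$ vectors. Since $r_j/R_{j-1}=4^{2-j}q$, level $j$ contributes at most $320\cdot2^{-j}Nq$ vectors. Therefore

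$$p\le1+2N+320Nq\le400Nq.$$

**One pass.** Fix a leaf $v_0$ with ancestors $v_1,\dots,v_h=\rho$. Write $b=b_{v_0}$, and let $T$ be the one-pass matrix just before the test $b$.

Consider an ancestor $v_j$. Its transfers up to this point form a route from $a_{v_j}$ to $b_{v_j}$, and then through the vectors $a_u$ of its children as far as $a_{v_{j-1}}$. The route can wait at no cost between these transfers and after the last one. This is because $b_{v_j}$ occurs only in transfers belonging to $v_j$, and within Part 4 the same is true of $a_u$ for each child $u$. There are at most $r_j+1$ transfers on the route. By Lemma 3, its weight is at least

$$4^{-4(r_j+1)/k_j}=4^{-2^{-j}}=:\gamma_j.$$

If $j<h$, then $a_{v_j}$ does not occur before its transfer in Part 3. The vector $a_\rho$ occurs before its transfer only in Part 1, where the entry from $s$ to $a_\rho$ is $\kappa\sin\theta\cos\theta$. By (6),

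$$a_{v_{h-1}}^TTs\ge\kappa\sin\theta\cos\theta\,\gamma_h,\qquad a_{v_{j-1}}^TTa_{v_j}\ge\gamma_j\quad(1\le j<h). \tag{7}$$

The coordinate $s$ occurs only in Part 1. Before the test, $b$ occurs only in the vector of Part 2 associated with $v_0$. That vector is also the first one in which $a_{v_0}$ occurs. Since $1-\kappa\sin^2\theta\ge\cos^2\theta$, we obtain

$$s^TTs\ge\cos^2\theta,\qquad b^TTb\ge\cos^2\theta,\qquad b^TTa_{v_0}\ge\kappa\sin\theta\cos\theta. \tag{8}$$

**All passes.** We now expand $b^TT^ms$ over routes that take one step per pass. The route

$$s\to a_{v_{h-1}}\to\cdots\to a_{v_0}\to b$$

takes $h+1$ steps. The remaining $\mu-1$ steps can be divided between waiting at $s$ and waiting at $b$ in $\mu$ different ways. Adding these routes and using (7) and (8), we get

$$b^TT^ms\ge\mu\,\kappa^2\sin^2\theta\,\cos^{2\mu}\theta\prod_{j=1}^h\gamma_j=\kappa^2\Big(1-\frac1{\mu+1}\Big)^{\mu+1}\prod_{j=1}^h\gamma_j.$$

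Each of the three factors on the right is at least $1/4$. ∎

The angle $\theta$ is what makes the result uniform in $m$. When $m$ is large, the error leaves $s$ slowly, crosses the tree in a few passes, and accumulates at $b$. No extra examples are needed to accommodate the extra passes.

## 4 Regression

### 4.1 Tight cumulative loss bounds

We consider rule (1) with a learning rate:

$$w\leftarrow w-\eta\,\frac{w^Tx-y}{\|x\|^2}\,x. \tag{9}$$

On unit vectors, this is ordinary gradient descent for the loss $\frac12(w^Tx-y)^2$. Define

$$\mathcal R_\eta(n,m,d)=\sup\ \sum_{i=0}^{n-1}(w_{i,m}^Tx_{i+1}-y_{i+1})^2,$$

where the supremum is over all data in $\mathbb R^d$ with $0<\|x_i\|\le1$, $\|w_*\|\le1$ and $y_i=w_*^Tx_i$. Other bounds on the norms only rescale this quantity.

**Theorem 3.** *Let $n,m,d\ge1$ be integers, let $0<\eta\le1$, and assume $\tau=\eta n\ge1$. Put $D=\min(d,\tau^{\alpha_m})$. With $c=10^{-8}$,*

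$$c\,\max\Big(1,\frac1{\eta m}\Big)D\ \le\ \mathcal R_\eta(n,m,d)\ \le\ \frac{2500}{\eta}\,D.$$

*The lower bound is achieved by a sequence of unit vectors.*

*Proof.* Rescaling an example to unit length leaves (9) unchanged and does not decrease its loss. We may thus assume $\|x_i\|=1$. The maps $G_i(w)=(w^Tx_i-y_i)x_i$ satisfy (4), and the cumulative loss is $L_m$. Moreover,

$$w_*-w_{i,m}=U_i^mw_*,\qquad\text{where }\ U_i=(I-\eta x_ix_i^T)\cdots(I-\eta x_1x_1^T).$$

Theorem 1 gives $L_m\le2500\,\tau^{\alpha_m}/\eta$. Lemma 1 gives $\sum_i(x_{i+1}^TU_ie)^2\le1/\eta$ for each basis vector $e$. Summing over the basis and using $\|U_i^{m-1}w_*\|\le1$, we also get

$$L_m\le\sum_{i=0}^{n-1}\|U_i^Tx_{i+1}\|^2\le d/\eta.$$

This proves the upper bound.

For the lower bound, let $\ell=\lceil1/\eta\rceil$, so that $\ell\le\min(n,2/\eta)$. Put $\kappa=1-(1-\eta)^\ell\in[1/2,1]$. With the convention $0^0=1$, define

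$$S=\sum_{t=0}^{\ell-1}(1-\eta)^{2mt}=\frac{1-(1-\eta)^{2m\ell}}{1-(1-\eta)^{2m}}\ge\max\Big(1,\frac1{4\eta m}\Big). \tag{10}$$

The one-dimensional sequence $x_1=\dots=x_n=w_*=1$ has loss at least $S$. This is enough if $D<1600$, and in particular if $m=1$.

Otherwise, let $N=\lfloor D/1600\rfloor\ge D/3200$ and $q=\lceil\tau^{1-\alpha_m}\rceil\le2\tau^{1-\alpha_m}$. Then $q^{2^{m-1}-1}\ge\tau^{\alpha_m}\ge N$ and $7N\le d$. Take the sequence of Theorem 2, repeat each vector $\ell$ times in succession, and set $w_*=s$. The length is at most

$$400Nq\ell\le400\cdot\frac{\tau^{\alpha_m}}{1600}\cdot2\tau^{1-\alpha_m}\cdot\frac2\eta=n.$$

Append arbitrary unit vectors to reach length $n$.

A block of $\ell$ copies of $x$ multiplies the error by $(I-\eta xx^T)^\ell=A(x)$. Consider a test $b$, and let $T$ be its matrix in Theorem 2. After $t$ copies of $b$ have been presented, the one-pass matrix is $(I-\eta bb^T)^tT$. Since $b$ is a basis vector, this matrix is entrywise at least $(1-\eta)^tT$. The error on the next copy is therefore at least $(1-\eta)^{mt}/64$.

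Each test thus contributes at least $S/4096$. The total loss is at least $DS/(3200\cdot4096)$, and (10) completes the proof. ∎

The two sides agree up to constants for fixed $\eta$, uniformly in $m$. They also agree for fixed $m$, uniformly in $\eta$. For $\eta=1$ we obtain (3), and we can also determine the sequential approximation sum.

**Corollary 1.** *For rule (1), all $n,m\ge1$ and $d\ge n$, the worst-case values of both sums*

$$\sum_{i=0}^{n-1}(w_{i,m}^Tx_{i+1}-y_{i+1})^2\qquad\text{and}\qquad\sum_{i=0}^{n-1}\|w_{i+1,m}-w_{i,m}\|^2$$

*over the above class of data lie between $c\,n^{\alpha_m}$ and $10^4n^{\alpha_m}$. If $n\ge2$ and $m\ge1+\log_2\log_2n$, both are at least $cn/2$.*

*Proof.* The upper bounds follow from Theorem 1, and the lower bound for the first sum from Theorem 3. With $\eta=1$, we have $w_{i+1,m}^Tx_{i+1}=y_{i+1}$. Hence each term of the second sum is at least the corresponding term of the first. The last condition on $m$ gives $n^{2^{1-m}}\le2$. ∎

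On any fixed sequence, both sums have limits at most 1 as $m\to\infty$, by [13]. Corollary 1 shows that this limit cannot be exchanged with the supremum over sequences. Even when $n$ is known in advance, no choice of a finite $m\ge2$ recovers a bound independent of $n$.

### 4.2 Learning rates and averaging

Two usual remedies for unstable iterates are to reduce the learning rate and to average. For a fixed number of passes, neither improves the exponent.

**Corollary 2.** *If $d\ge n$, then for every $\eta\in(0,1]$, possibly depending on $n$ and $m$,*

$$\mathcal R_\eta(n,m,d)\ge\frac cm\,n^{\alpha_m}.$$

*Suppose instead that, for $i\ge1$, the predictor is the average of the $i$ iterates produced in the last pass. Then this bound and the lower bound of Theorem 3 remain valid after division by $4$. For the average of all $im$ iterates, they remain valid after division by $4m^2$.*

*Proof.* If $\eta\ge1/n$, use Theorem 3 and $\tau^{\alpha_m}/\eta\ge n^{\alpha_m}$. If $\eta<1/n$, the one-dimensional sequence has loss $\sum_{t<n}(1-\eta)^{2mt}$. This is at least its value at $\eta=1/n$, which is at least $n/(4m)$ by (10).

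In the one-dimensional sequence, the error is nonnegative and nonincreasing during training. Averaging therefore cannot reduce it.

In the tree sequence, consider the prediction of a copy of a test $b$. All error vectors during training are entrywise nonnegative. In the last pass, the coordinate along $b$ does not increase after Part 2, since it is affected only by copies of $b$. Every iterate after Part 2 therefore has at least the final error along $b$.

Before repetition, Parts 1 and 2 have $N+1$ vectors, while Part 3 has at least $N_1(k_1-1)\ge2N_1r_1\ge N+1$. So these iterates make up at least half of the last pass. The two averages retain at least $1/2$ and $1/(2m)$ of the final error, respectively. ∎

## 5 Classification

Rule (1) can be used for classification by taking $y_i\in\{-1,1\}$ and predicting with the sign of $w^Tx$. As in [13], we count a mistake when $y\,w^Tx\le0$.

Suppose that $y_i=w_*^Tx_i$ and $\|x_i\|\le M$, so that every example has functional margin exactly one. By (2), one pass and the minimum norm solution each make at most $M^2\|w_*\|^2$ mistakes. The same holds for the separable support vector machine, recomputed after every example [7, 13]. Since a mistake has squared loss at least one, Theorem 3 bounds the mistakes of $w_{i,m}$ by $2500M^2\|w_*\|^2n^{\alpha_m}$. This order is attained.

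**Theorem 4.** *For all $n,m\ge1$, there are $n$ examples in a finite-dimensional space with $y_i=w_*^Tx_i\in\{-1,1\}$, $\|x_i\|\le\sqrt2$ and $\|w_*\|\le66$, such that rule (1) satisfies*

$$\#\{0\le i<n:\ y_{i+1}w_{i,m}^Tx_{i+1}\le0\}\ge\frac{n^{\alpha_m}}{1600}.$$

*Proof.* Let $N=\lfloor n^{\alpha_m}/1600\rfloor$. The first example is always a mistake, so it suffices to produce $N$ further mistakes. We may assume $N\ge1$, and hence $m\ge2$.

Apply Theorem 2 with $q=\lceil n^{1-\alpha_m}\rceil$. Change the sign of each test vector, which does not affect its matrix, and call the resulting vectors $\xi_1,\dots,\xi_p$. Add a new basis vector $o$, and define

$$w_*=o+65s,\qquad z_t=\frac{o-\xi_t}{1-65\,s^T\xi_t}.$$

The denominator is at least one. Thus $\|z_t\|\le\sqrt2$, and $w_*^Tz_t=w_*^To=1$. Present the inputs

$$o,\ z_1,\ o,\ z_2,\ \dots,\ o,\ z_p,$$

all with label 1. Their number is $2p\le800Nq\le n$. Append copies of $o$ to reach length $n$.

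Let $\Pi=I-oo^T$. The update on $o$ multiplies the error by $\Pi$, and the update on $z_t$ multiplies it by $I-\frac12(o-\xi_t)(o-\xi_t)^T$. We have

$$\Pi\Big(I-\tfrac12(o-\xi_t)(o-\xi_t)^T\Big)\Pi=\Big(I-\tfrac12\xi_t\xi_t^T\Big)\Pi.$$

One pass over the examples preceding $z_{i+1}$ therefore multiplies the error by $T_i\Pi$, where $T_i$ is the matrix of Theorem 2 with $\kappa=1/2$. After $m$ passes, the error is $65\,T_i^ms$, which is orthogonal to $o$.

At a test $b$, we have $z_{i+1}=o+b$. The prediction is

$$1-65\,b^TT_i^ms\le1-\frac{65}{64}<0.$$

Thus all $N$ tests are mistakes. ∎

Replacing an example $(x,y)$ by $(-x,-y)$ changes neither the updates nor the mistakes. The labels in Theorem 4 can therefore follow any prescribed pattern.

## 6 Summary

We determined, up to absolute constants, how far the noise-free bound of [13] extends from one pass and the batch solution to finitely many passes. For the Kaczmarz rule in high dimension, the correct factor is $n^{1-2^{1-m}}$. It governs the cumulative squared loss, the movement of consecutive estimates, and the number of classification mistakes. The upper bound holds for general convex constraints and smooth convex losses with a common solution, and linear equations already attain it.

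The lower bounds use a chosen order that is kept in every pass, and each estimate is computed from zero. They make no claim about independent samples or about passes that are randomly reshuffled. It would be interesting to know whether reshuffling restores a bound independent of $n$. Theorem 3 also leaves a gap of order $\min(m,1/\eta)$, which matters when many passes are combined with a small learning rate.

## References

1. H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, second edition, 2017.
2. N. Cesa-Bianchi, P. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7:604–619, 1996.
3. M. Dereziński and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
4. I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? In *COLT*, 2022.
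5. B. S. Kashin and A. A. Saakyan. *Orthogonal Series.* American Mathematical Society, 1989.
6. E. Kopecká and V. Müller. A product of three projections. *Studia Mathematica*, 223:175–186, 2014.
7. Y. Li and P. M. Long. The relaxed online maximum margin algorithm. In *Advances in Neural Information Processing Systems 12*, pages 498–504, 2000.
8. J. Lin and L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. *Journal of Machine Learning Research*, 18:1–47, 2017.
9. L. Pillaud-Vivien, A. Rudi, and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. In *Advances in Neural Information Processing Systems 31*, 2018.
10. M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
11. W. Swartworth, D. Needell, R. Ward, M. Kong, and H. Jeong. Nearly optimal bounds for cyclic forgetting. In *Advances in Neural Information Processing Systems 36*, 2023.
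12. S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
13. T. Zhang. A sequential approximation bound for some sample-dependent convex optimization problems with applications in learning. In *COLT*, 2001.
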